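\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\bar{\mathcal{N}}}

\title{\bf A short proof of convergence and privacy for average consensus with vanishing affine masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Altafini's theorem on continuous-time average consensus with vanishing affine output masks, over a strongly connected weight-balanced graph. Convergence follows from one linear differential inequality. It is exponential, and uniform in the initial time and over bounded sets of initial states. Privacy follows from one substitution, which shifts the initial state of an agent by any amount without changing what another given agent observes. As in the original setting, the privacy part assumes that the functional form of the masks is private, that agents hear only their in-neighbors, and that no closed in-neighborhood contains another. Two clauses of the original definitions are false for this system if read literally: uniformity over unbounded sets of initial states, and the absence of any value left unchanged by the mask at time zero. We show why, and prove the theorem with these two clauses corrected.
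\end{abstract}

\section{Introduction}

An average consensus protocol is privacy preserving if the agents learn the mean of their initial states but not the states of one another. The literature offers several ways to achieve this. Differentially private protocols randomize the messages and give up some accuracy in the result \cite{Huang,Nozari}. Cryptographic protocols compute on encrypted messages \cite{Lazzeretti}. Other protocols add perturbations whose effect on the mean cancels over time \cite{Manitara,Mo,Rezazadeh}, or design the network so that states are unobservable \cite{Pequito}. In the {\em dynamical privacy} of Altafini \cite{Altafini18}, each agent transmits a secret time-varying function of its state, called an output mask, which approaches the identity as time grows.

The purpose of this paper is to simplify the proof of the main result of \cite{Altafini18} (Theorem~1 there, Theorem~3 in the extended version \cite{Altafini19}). That result says that consensus with vanishing affine masks still converges to the exact average, and that it is private under a condition on the graph. In \cite{Altafini18} convergence is obtained from a time-varying Lyapunov function built from the mask. Its derivative is split into four terms, which are bounded by comparison functions of several classes, and a separate lemma on a nonlinear scalar equation completes the argument. The approach of \cite{Altafini19} also rests on Lyapunov derivatives bounded by decaying terms. We know of no other proof.

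Technically, we multiply the disagreement vector by a growing exponential and add a constant to its squared norm. The resulting function has an integrable upper bound on its logarithmic derivative, so it is bounded. This one step gives boundedness of the state, convergence, uniformity and an explicit rate. The mask is never differentiated and no comparison lemma is needed. The underlying idea, that integrable perturbations of a linear system preserve boundedness, is classical \cite{Bellman}; see also \cite[Ch.~9]{Khalil}.

For privacy, \cite{Altafini18} argues that a curious agent misses one of the signals it would need to integrate. We turn this into a proof by writing down other runs of the protocol that the agent cannot tell from the true one. The closest work is that of Rezazadeh and Kia \cite{Rezazadeh}, from whom we take the method of indistinguishable runs. They treat bounded additive perturbations, and construct the alternative runs from a block decomposition of the graph. Here the perturbation depends on the state, and the alternative runs are given by a one-line formula involving a single column of the Laplacian. The condition on the graph goes back to \cite{Mo,Rezazadeh}.

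Our hypotheses are those of \cite{Altafini18,Altafini19}. The graph is strongly connected and weight-balanced. For privacy, agents hear only their in-neighbors, do not know the functional form of the other masks, and have closed in-neighborhoods none of which contains another. The conclusion differs from the literal wording of \cite{Altafini18} in two places: attraction is uniform over bounded sets of initial states only, and each mask leaves one value unchanged at time zero. Remark~\ref{rem:literal} shows that neither correction can be avoided.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $e_k$ for the $k$-th coordinate vector, and $\one$ for the vector of ones. Throughout, $n\ge2$ and $L\in\R^{n\times n}$ is an irreducible weight-balanced Laplacian. Thus $L_{ik}\le0$ for $i\ne k$, $L\one=L^T\one=0$, and the graph of $L$ is strongly connected. In particular $L_{ii}>0$, so the closed in-neighborhood of agent $i$, consisting of $i$ and its in-neighbors, is
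\[
\Nb_i=\{k:\ L_{ik}\neq0\}.
\]
Since rows and columns of $L$ sum to zero, $z^TLz=\frac12\sum_{i\ne k}|L_{ik}|(z_i-z_k)^2$, as in \cite{Olfati}. By connectivity this vanishes only on ${\rm span}(\one)$. Hence
\[
\lambda:=\min\{z^TLz:\ \one^Tz=0,\ \|z\|=1\}>0 .
\]

For a time-varying system, we call $\eta\one$ a {\em global uniform attractor} on the slice $\eta\one+{\rm span}(\one)^\perp$ if the following holds. For all $\nu,R>0$ there is $T$ such that every solution starting at a time $t_o\ge0$ from a point $x_o$ of the slice with $\|x_o\|\le R$ satisfies $\|x(t)-\eta\one\|<\nu$ for $t\ge t_o+T$.

The next lemma contains the whole convergence argument.

\begin{lemma}\label{lem:conv}
Let $c,\mu>0$ and $t_o\ge0$. Suppose that $x$ and $y$ are continuous on $[t_o,\infty)$, with $x(t_o)=x_o$ and
\begin{equation}\label{eq:close}
\dot x=-Ly,\qquad \|y-x\|\le c\,e^{-\mu t}(1+\|x\|).
\end{equation}
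Put $\eta=\one^Tx_o/n$, and let $0<\kappa\le\lambda$ with $\kappa<\mu$. Then for $t\ge t_o$
\begin{equation}\label{eq:rate}
\|x(t)-\eta\one\|\le K(1+\|x_o\|)\,e^{-\kappa(t-t_o)},\qquad K=\exp\frac{3c\|L\|}{2(\mu-\kappa)} .
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
w=e^{\kappa(t-t_o)}(x-\eta\one),\qquad r=1+\|\eta\one\|,\qquad V=r^2+\|w\|^2 .
\]
Since $\one^T\dot x=0$, we have $w\perp\one$, so $w^T(\kappa I-L)w\le0$. Also $1+\|x\|\le r+\|w\|$. Using $L\one=0$, then \eqref{eq:close}, then $2r\|w\|\le V$, we get
\begin{align*}
\dot V&=2w^T(\kappa I-L)w-2e^{\kappa(t-t_o)}w^TL(y-x)\\
&\le 2c\|L\|e^{-(\mu-\kappa)t}\,\|w\|(r+\|w\|)\ \le\ 3c\|L\|e^{-(\mu-\kappa)t}\,V .
\end{align*}
Integrating $\dot V/V$ gives $\|w(t)\|^2\le V(t)\le K^2V(t_o)$. By orthogonality, $V(t_o)=1+2\|\eta\one\|+\|x_o\|^2\le(1+\|x_o\|)^2$.
\end{proof}

\section{Problem formulation}

The consensus protocol is $\dot x=f(x)$ with $f(x)=-Lx$. In its masked version the agents exchange outputs $y_i$ in place of their states $x_i$:
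\begin{equation}\label{eq:masked}
\dot x=-Ly,\qquad y=h(t,x).
\end{equation}
The matrix $L$ is public. The state of an agent is private, and so are the functional form and the parameters of its mask.

\subsection{Output masks}

We keep the numbering of the properties used in \cite{Altafini18}.

\begin{definition}\label{def:mask}
A $C^1$ map $h:[0,\infty)\times\R^n\to\R^n$ is a {\em privacy mask} if:
\begin{itemize}
\item[P1:] each $h_i$ depends only on $t$ and $x_i$;
\item[P2:] for each $i$, $h_i(0,x_i)\ne x_i$ for all $x_i\in\R$ with at most one exception;
\item[P3:] the output trajectory $y$ and the matrix $L$, with no information on $h$ beyond its locality, do not determine $x(0)$;
\item[P4:] $h(0,\cdot)$ maps no open ball into itself;
\item[P5:] each $h_i$ is strictly increasing in $x_i$.
\end{itemize}
\end{definition}

The exception in P2 is not allowed in \cite{Altafini18}; see Remark~\ref{rem:literal}.

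\subsection{The vanishing affine mask}

The mask of the theorem is
\begin{equation}\label{eq:mask}
h(t,x)=(I+\Phi e^{-\Sigma t})(x+e^{-\Delta t}\gamma).
\end{equation}
Here $\Phi,\Sigma,\Delta$ are diagonal with positive entries $\phi_i,\sigma_i,\delta_i$, and the $\gamma_i$ are nonzero. Their signs are arbitrary, so \eqref{eq:mask} also covers the form with $-\gamma$ displayed in Theorem~1 of \cite{Altafini18}. By a {\em variant} of $h$ we mean a map $h(t,x)+g(t)$, where $g$ is $C^1$ and $g(t)=0$ for $t\ge1$.

\begin{proposition}\label{prop:mask}
The map \eqref{eq:mask} and all its variants are privacy masks.
\end{proposition}

\begin{proof}
Each such map, again denoted $h$, is affine in $x$ with diagonal linear part $I+\Phi e^{-\Sigma t}$. This gives P1 and P5. It gives P2 because $h_i(0,x_i)-x_i$ has slope $\phi_i\neq0$, and P4 because $h(0,\cdot)$ multiplies volumes by $\det(I+\Phi)>1$. For P3, given any $d\in\R^n$, the state $x+d$ and the local mask $h(t,\cdot-d)$ satisfy \eqref{eq:masked} with the same output $y$.
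\end{proof}

\subsection{Dynamically private systems}

A {\em run} is a triple $(h,x,y)$ that satisfies \eqref{eq:masked} on $[0,\infty)$. The {\em view} of agent $j$ consists of its own mask $h_j$, its own trajectory $x_j$, and the trajectories $y_l$ for $l\in\Nb_j$.

The words ``cannot be estimated'' are left informal in \cite{Altafini18}. We give them the following strong meaning, in the spirit of \cite{Rezazadeh}.

\begin{definition}\label{def:indisc}
A real quantity attached to a run $(h,x,y)$ is {\em indiscernible} for an agent, or for a set of agents, if it takes every real value over the runs that use a variant of $h$ and give those agents the same views.
\end{definition}

Since the functional form of the other masks is private, an agent has no grounds for discarding a variant. Admitting only variants, rather than all local masks, makes the requirement harder to meet. It covers an agent who has been told that the masks are affine, what their gains are, and what they are exactly for $t\ge1$.

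\begin{definition}\label{def:private}
System \eqref{eq:masked} is a {\em dynamically private} version of $\dot x=-Lx$ if $h$ is a privacy mask and, in every run with this mask,
\begin{enumerate}
\item[(i)] $y(t)-x(t)\to0$ as $t\to\infty$;
\item[(ii)] for all $i\ne j$, both $\int_0^\infty f_i(y)\,dt$ and $x_i(0)$ are indiscernible for agent $j$.
\end{enumerate}
\end{definition}

In (ii), the requirement on the integral is that of \cite{Altafini18}, and the requirement on $x_i(0)$ is that of \cite{Altafini19}. Both will follow from the next substitution. Fix the $C^2$ function $b(t)=\max\{0,1-t\}^3$, which equals $1$ at $t=0$ and vanishes for $t\ge1$.

\begin{proposition}\label{prop:shift}
Let $(h,x,y)$ be a run with the mask \eqref{eq:mask}. For $s\in\R$ and an index $k$, put $v=se_k$ and
\begin{equation}\label{eq:shift}
\tilde x=x+b\,Lv,\qquad \tilde y=y-\dot b\,v,\qquad \tilde h(t,\xi)=h\big(t,\xi-b(t)Lv\big)-\dot b(t)v .
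\end{equation}
Then $\tilde h$ is a variant of $h$, and $(\tilde h,\tilde x,\tilde y)$ is a run. Every agent $j$ with $k\notin\Nb_j$ has the same view in both runs.
\end{proposition}

\begin{proof}
The difference $\tilde h-h=-b(I+\Phi e^{-\Sigma t})Lv-\dot bv$ is a $C^1$ function of $t$ alone that vanishes for $t\ge1$. Moreover
\[
\dot{\tilde x}=-Ly+\dot b\,Lv=-L\tilde y,\qquad \tilde h(t,\tilde x)=h(t,x)-\dot b\,v=\tilde y .
\]
If $k\notin\Nb_j$, then $v_j=(Lv)_j=0$, so $\tilde h_j=h_j$ and $\tilde x_j=x_j$. The only output that changes is $y_k$, which $j$ does not hear.
\end{proof}

To apply this to every pair of agents we use the hypothesis of \cite{Altafini18}.

\begin{assumption}\label{ass}
$\Nb_i\not\subseteq\Nb_j$ for all $i\ne j$.
\end{assumption}

\section{Privacy-preserving average consensus}

\begin{theorem}\label{thm}
Let $L$ be an irreducible weight-balanced Laplacian, and consider \eqref{eq:masked} with the mask \eqref{eq:mask}. Put
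\[
\mu=\min_i\min\{\sigma_i,\delta_i\},\qquad c=\|\Phi\|+(1+\|\Phi\|)\|\gamma\| .
\]
\begin{enumerate}
\item[(a)] For every $t_o\ge0$ and $x_o\in\R^n$ there is a unique solution on $[t_o,\infty)$ with $x(t_o)=x_o$. With $\eta=\one^Tx_o/n$, it satisfies \eqref{eq:rate} for every $\kappa\in(0,\lambda]$ with $\kappa<\mu$. In particular, $\eta\one$ is a global uniform attractor on $\eta\one+{\rm span}(\one)^\perp$, uniformity being in $t_o$ and over bounded sets of $x_o$.
\item[(b)] If Assumption~\ref{ass} holds, then \eqref{eq:masked} is a dynamically private version of $\dot x=-Lx$ in the sense of Definitions~\ref{def:mask}--\ref{def:private}.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The equation for $x$ is affine with continuous coefficients, so solutions are unique and global. Since
\[
y-x=\Phi e^{-\Sigma t}x+(I+\Phi e^{-\Sigma t})e^{-\Delta t}\gamma,
\]
the bound \eqref{eq:close} holds, and Lemma~\ref{lem:conv} applies.

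(b) By Proposition~\ref{prop:mask}, $h$ is a privacy mask. By (a), $x$ is bounded, so \eqref{eq:close} gives (i). For (ii), let $i\ne j$, choose $k\in\Nb_i\setminus\Nb_j$, and consider the runs \eqref{eq:shift}. They all give $j$ the same view. Since $\tilde x=x$ for $t\ge1$, we have $\tilde x(t)\to\eta\one$, and therefore
\[
\tilde x_i(0)=x_i(0)+sL_{ik},\qquad \int_0^\infty f_i(\tilde y)\,dt=\eta-x_i(0)-sL_{ik}.
\]
As $L_{ik}\ne0$, both quantities take every real value when $s$ ranges over $\R$.
\end{proof}

The same substitution determines which linear functions of the initial state are disclosed, even when agents pool their views.

\begin{corollary}\label{cor}
Consider a run with the mask \eqref{eq:mask}, without Assumption~\ref{ass}. Let $\mathcal C$ be a nonempty set of agents, $S=\bigcup_{j\in\mathcal C}\Nb_j$, and $a\in\R^n$. If $a^TLe_k\ne0$ for some $k\notin S$, then $a^Tx(0)$ is indiscernible for $\mathcal C$. Otherwise $\mathcal C$ can compute it from its views: for any $j\in\mathcal C$,
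\begin{equation}\label{eq:recover}
a^Tx(0)=a^T\one\,\lim_{t\to\infty}y_j(t)+\int_0^\infty a^TLy\,dt .
\end{equation}
In particular, Assumption~\ref{ass} is also necessary in Theorem~\ref{thm}(b).
\end{corollary}

\begin{proof}
In the first case, \eqref{eq:shift} preserves the views of $\mathcal C$ and adds $s\,a^TLe_k$ to $a^Tx(0)$. Formula \eqref{eq:recover} follows by integrating $\dot x=-Ly$, since $x$ and $y$ tend to $\eta\one$. It is valid for every variant too, as variants satisfy \eqref{eq:close} with a larger $c$. In the second case its integrand involves only the $y_l$ with $l\in S$. For the last claim take $a=e_i$ and $\mathcal C=\{j\}$.
\end{proof}

For one curious agent and $a=e_i$, this is the counterpart of the criterion and of the observer given in \cite{Rezazadeh} for additive perturbations.

\begin{remark}\label{rem:literal}
The two corrections to the definitions of \cite{Altafini18} are forced.

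First, the definition of uniform attractivity there asks for a time $T$ that works for all $x_o$. For fixed $t$ and $t_o$, the map $x_o\mapsto x(t)$ is an injective affine map on the slice, which has dimension $n-1\ge1$. It is therefore unbounded, and no such $T$ exists.

Second, P2 is stated there without exception. But for every choice of parameters, the mask \eqref{eq:mask} satisfies $h_i(0,x_i)=x_i$ at $x_i=-(1+\phi_i)\gamma_i/\phi_i$. An agent knows its own initial state, so it can ensure $y_i(0)\ne x_i(0)$ by avoiding one value of $\gamma_i$. If all agents do so, the runs \eqref{eq:shift} share this property for all but at most $n$ values of $s$, because $\tilde y_l(0)-\tilde x_l(0)$ is affine in $s$ and nonzero at $s=0$. Conditions (i) and (ii) hold whether or not this precaution is taken.
\end{remark}

\begin{remark}
The limits on what an observer knows are essential. One who hears all outputs and also knows that the masks vanish recovers $x(0)$ from \eqref{eq:recover}. So P3 would fail if the form \eqref{eq:mask} were public, and (ii) would fail if every agent heard all of $y$. We make no claim on (ii) for an agent who hears only its in-neighbors but knows that every mask has exactly the four-parameter form \eqref{eq:mask}. That case is outside the standing assumptions of \cite{Altafini18,Altafini19}.
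\end{remark}

\begin{example}
Take the directed ring $\dot x_i=y_{i-1}-y_i$ on three agents, with indices modulo $3$. Here $\lambda=3/2$ and $\Nb_i=\{i-1,i\}$, so Assumption~\ref{ass} holds. Agent $3$ does not hear $y_1$, and $Le_1=(1,-1,0)^T$. Its view is thus compatible with every initial state $x(0)+s(1,-1,0)^T$. It learns $x_1(0)+x_2(0)$, as it must in any exact averaging protocol, and nothing more about these two values.
\end{example}

\section{Conclusions}

Each half of Altafini's theorem, with the two corrections of Remark~\ref{rem:literal}, reduces to one computation. Convergence holds because the mask is an integrable perturbation even after exponential rescaling. Privacy, when the form of the masks is secret, holds because a transient change in an output that the observer does not hear can absorb any shift of the initial state along the corresponding column of $L$.

\end{document}
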